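\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{Sharp error and cost bounds for local approximation MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local approximation Markov chain Monte Carlo (LA-MCMC) samples from an expensive density through a surrogate that is refined during the run. Davis, Marzouk, Smith and Pillai bounded its mean squared error after $T$ steps by $C\log(T)^3/T$. We prove the sharp bound $C/T$ for the same algorithm under the same assumptions. In fact, the output can be coupled with an exact stationary chain so that the two differ at only $O(\sqrt T)$ of the first $T$ steps. General perturbation bounds in total variation cannot give this result, and our proof uses reversibility in an essential way. We then determine how many density evaluations the rate $1/T$ requires. For a log-density with $s$ derivatives on $\R^d$, a randomized version of LA-MCMC attains this rate with $O(T^{d/(d+2s)})$ evaluations, which is sublinear in every dimension, and no algorithm attains it uniformly with fewer. Increasing the budget by any diverging factor recovers the central limit theorem and the asymptotic variance of the exact chain.

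\medskip
\noindent\textbf{Keywords:} Markov chain Monte Carlo $\cdot$ surrogate models $\cdot$ perturbation theory $\cdot$ coupling $\cdot$ minimax rates
\end{abstract}

\section{Introduction}\label{sec:intro}

A Metropolis--Hastings chain evaluates its target density at every step, which is prohibitive when each evaluation involves a large numerical model. One would like an approximate sampler that (i) is as accurate as the exact chain after the same number of steps, and (ii) evaluates the density as rarely as this accuracy permits. This paper gives sharp results on both points for samplers based on local polynomial approximation.

Such samplers were introduced by \citet{C16,C18}, who proved asymptotic exactness under strong tail conditions. \citet{DMSP} obtained a rate of convergence. Their algorithm tolerates a surrogate error of order $V(x)/\sqrt t$ at step $t$, where $V$ is a Lyapunov function of the exact chain, and it modifies the acceptance probability so that the process does not escape into the tails. Their main theorem states that the mean squared error (MSE) of the average of a bounded function is at most $C\log(T)^3/T$ for large $T$. To our knowledge this is the best bound available for the algorithm. The exact chain has MSE of order $1/T$.

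Our first result, Theorem~\ref{thm:main}, closes this gap without changing the algorithm or adding an assumption. The obstacle is that the tolerance is of order one in the tails, where the chain is slow to forget an error. If one knows only that a kernel is within $\delta V(x)$ of the exact kernel in total variation and shares its drift inequality, the bias can be of order $\delta\log(1/\delta)$. An argument that uses only this information cannot do better than $\log(T)^2/T$ (Section~\ref{sec:ex-log}).

We use two further properties of LA-MCMC. First, the exact chain is reversible. We show that its hitting time of a small set therefore has an exponential moment under the weighted measure $V(x)\pi(dx)$, although $V$ itself is only known to be integrable. Second, the approximation changes acceptance probabilities multiplicatively. An entropy inequality then transfers the hitting time estimate to the approximate, non-Markovian process.

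Our second result concerns cost. With polynomials of degree $p$ and $s=p+1$, meeting the refinement threshold of \citet{DMSP} throughout a fixed ball takes at least order $T^{d/(2s)}$ design points. This offers no saving in order when $d\ge 2s$. We show that pointwise accuracy $T^{-1/2}$ is unnecessary. A much coarser surrogate suffices if one design point in each cell is random and the sampler occasionally reports that point in place of its current state. The resulting algorithm has MSE $O(1/T)$ and makes $O(T^{d/(d+2s)})$ evaluations (Theorem~\ref{thm:cost}). This order is optimal among all algorithms (Theorem~\ref{thm:lower}).

\paragraph{Other related work.}
Perturbation theory for Markov chains is surveyed by \citet{RSQ}. The general result closest to our setting is Theorem~3.2 of \citet{RS}, which gives the bound $\delta\log(1/\delta)$ mentioned above; see also \citet{MRS}. Bounds linear in $\delta$ are known when the perturbation is small in a $V$-weighted operator norm \citep{RS,JM} or in the operator norm of $L^2(\pi)$ \citep{NR}. The assumptions of \citet{DMSP} supply neither, since acceptance probabilities may change by a constant amount wherever $V\ge1/\delta$. For Markovian perturbations, Corollary~3.3 of \citet{RS} also gives a linear bound if a higher power of $V$ satisfies a drift inequality. We assume no such additional moment.

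Delayed acceptance \citep{CF,SGH} uses a surrogate without introducing bias, but it evaluates the target for each accepted move. \citet{KS} give recent mixing time bounds for surrogate-driven proposals, and \citet{RDH} survey surrogate refinement in Bayesian inference.

Several of our tools are borrowed. Lyapunov functions defined by hitting times are standard \citep{MT}, reversibility is used to pass between forms of geometric ergodicity in \citet{RR}, and the weighted distance in our coupling is that of \citet{HM}. The exponent in Theorems~\ref{thm:cost} and~\ref{thm:lower} corresponds to the optimal rate of randomized integration \citep{Bak,Nov}, and our lower bound adapts Bakhvalov's argument. Quadrature rules that combine piecewise polynomials with stratified random points appear in \citet{CG} and \citet{Kun}. \citet{HB} study the related complexity of sampling and of normalizing constants on a cube. What we add is a way to attain this rate with the unweighted output of an MCMC sampler on $\R^d$, without knowledge of the integrand. Its analysis uses the Poisson equation with increasingly rare updates, as in work on adaptive MCMC \citep{AM,CLR,HR}.

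\paragraph{Scope.}
As in the analysis of \citet{DMSP}, the proposal is fixed and the integrands are bounded. Cost means the number of evaluations of the log-density. The randomized algorithm needs a known bound on derivatives, and its constants grow with the dimension. We do not report numerical experiments.

\paragraph{Organization of the paper.}
Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:theory} states the assumptions and theorems, and Section~\ref{sec:examples} discusses examples. All proofs are in Appendix~\ref{app}.

\section{Local approximation MCMC}\label{sec:alg}

Let $\pi(x)\propto\exp\cL(x)$ be a probability density on $\R^d$ and let $q(x,y)$ be a proposal density. Put
\[
\varrho(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)},\qquad a(x,y)=\min\{1,\varrho(x,y)\}.
\]
The exact kernel $K$ proposes $y\sim q(x,\cdot)$ and accepts it with probability $a(x,y)$. It is reversible: the measure $\pi(dx)K(x,dy)$ is symmetric. Throughout, $p\ge0$ is the degree of the local polynomials and $s=p+1$.

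\subsection{Sampling with a tail correction}\label{sec:dmsp}

The algorithm of \citet{DMSP} uses a function $V\ge1$ and tolerances
\begin{equation}\label{eq:schedule}
\delta_t=\eta\gamma_0\,\ell(t)^{-\gamma_1},\qquad
\ell(t)=\max\bigl\{1,\lfloor (t/\tau_0)^{1/(2\gamma_1)}\rfloor\bigr\},
\end{equation}
with parameters $\eta\ge0$, $\gamma_0>0$, $\gamma_1>1/2$ and $\tau_0\ge1$. The maximum only keeps $\delta_t$ finite for $t<\tau_0$. Note that $\sqrt t\,\delta_t\to\eta\gamma_0\sqrt{\tau_0}$.

The surrogate $\widehat\cL_t(x)$ is a polynomial fit to a fixed number of evaluated points nearest to $x$. Let $\Delta(x)$ be the distance to the farthest of them. At step $t$, a new evaluation is made near $X_t$ if
\begin{equation}\label{eq:threshold}
\Delta(X_t)^{s}>\gamma_0\,\ell(t)^{-\gamma_1}V(X_t),
\end{equation}
or, optionally, if these points are badly placed. A proposal $X_t'=y$ drawn from $q(X_t,\cdot)$ becomes $X_{t+1}$ with probability
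\begin{equation}\label{eq:accept}
\hat a_t(y)=\min\Bigl\{1,\ \frac{q(y,X_t)}{q(X_t,y)}
\exp\bigl(\widehat\cL_t(y)-\widehat\cL_t(X_t)+Q_t(X_t,y)\bigr)\Bigr\},
\end{equation}
and otherwise $X_{t+1}=X_t$. The tail correction is
\[
Q_t(x,y)=\begin{cases}
\phantom{-}\delta_t\,(V(x)+V(y)), & V(y)<V(x),\\
-\delta_t\,(V(x)+V(y)), & V(y)\ge V(x).
\end{cases}
\]

Our analysis does not depend on how the surrogate is built. Let $\cF_t$ contain the history before the proposal of step $t$ is drawn, together with any random seeds used for refinement in that step. We require only that $\hat a_t(\cdot)$ be determined by $\cF_t$, and that the proposal and the uniform variable used to accept it be drawn afresh. We also allow any deterministic non-increasing sequence $\delta_t\ge0$ in place of \eqref{eq:schedule}.

\subsection{Sampling with randomized approximations}\label{sec:new}

Write $\langle x\rangle=1+|x|$. For the second algorithm, suppose that all partial derivatives of $\cL$ of order $s$ are bounded in absolute value by $H\langle x\rangle^{\nu}$, with known $H>0$ and $\nu\ge0$.

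\subsubsection{Local polynomial approximations}

Fix $\binom{d+p}{p}$ points in $(0,1)^d$ that are unisolvent for polynomials of degree at most $p$. For $i\in\mathbb Z^d$, divide the cube $i+[0,1)^d$ into $M^d$ congruent cubic cells. On a cell $c$, let $P_c$ interpolate $\cL$ at the rescaled copies of these points. Taylor's theorem gives
\begin{equation}\label{eq:interp}
\sup_c|\cL-P_c|\le\varepsilon_c:=H'\langle i\rangle^{\nu}M^{-s},
\end{equation}
where $H'$ is computable from $H,\nu,d,s$ and the Lebesgue constant of the points.

Epoch $j\ge0$ consists of the steps $2^j\le t<2^{j+1}$. Choose a non-decreasing sequence $\omega_j\ge1$; the basic choice is $\omega_j=1$. In epoch $j$, divide the cube $i+[0,1)^d$ using $M=M_{j,i}$, where
\begin{equation}\label{eq:mesh}
M_{j,i}=\Bigl\lceil\max\bigl\{n_j^{1/d}\langle i\rangle^{-2},\ \bigl(H'(j+1)\langle i\rangle^{\nu}\bigr)^{1/s}\bigr\}\Bigr\rceil,
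\qquad n_j=(\omega_j2^j)^{d/(d+2s)}.
\end{equation}
The first term spreads a budget of order $n_j$ over $\R^d$. The second ensures that $\varepsilon_c\le1/(j+1)$ in every cell. This uniform bound makes a tail correction unnecessary, so the algorithm does not need to know $V$.

\subsubsection{Bias correction}

Independently for each epoch and each of its cells, draw $U_c\in c$ with density proportional to $e^{P_c}$. Given $P_c$, this draw needs no evaluation of $\cL$. Evaluate $\cL(U_c)$ and set
\begin{equation}\label{eq:surrogate}
\theta_c=\cL(U_c)-P_c(U_c)+\varepsilon_c\in[0,2\varepsilon_c],\qquad
\widetilde\cL_j=P_c-\varepsilon_c+\theta_c\quad\text{on }c.
\end{equation}
Then $|\widetilde\cL_j-\cL|\le 2/(j+1)$ on $\R^d$. We call the computation of $P_c$, $U_c$ and $\theta_c$ \emph{opening} the cell. It costs $\binom{d+p}{p}+1$ evaluations and is done only when the cell is first needed.

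The function $e^{P_c-\varepsilon_c}$ lies below $e^{\cL}$ on $c$. The factor $e^{\theta_c}$ adds an unbiased estimate of the missing mass, and the last line of Algorithm~\ref{alg:new} places this mass at $U_c$. The errors from different cells are then independent and have mean zero, even for a discontinuous integrand.

\begin{algorithm}[ht]
\caption{Randomized LA-MCMC. The internal state is $Y_t$ and the output is $X_t$.}\label{alg:new}
\begin{algorithmic}
\State Set $Y_0=x_0$
\For{$t=1,2,\dots$}
\State Set $j=\lfloor\log_2t\rfloor$ and draw $Y'\sim q(Y_{t-1},\cdot)$
\State Open the epoch-$j$ cells containing $Y_{t-1}$ and $Y'$, unless they are already open
\State Obtain $Y_t\in\{Y_{t-1},Y'\}$ by the Metropolis--Hastings rule for the log-density $\widetilde\cL_j$
\State With $c$ the cell of $Y_t$, report $X_t=Y_t$ with probability $e^{-\theta_c}$, and $X_t=U_c$ otherwise
\EndFor
\end{algorithmic}
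\end{algorithm}

\section{Theoretical results}\label{sec:theory}

The first three assumptions are Assumptions 1--3 of \citet{DMSP}.

\begin{assumption}[Lyapunov inequality]\label{as:drift}
There are $V:\R^d\to[1,\infty)$, $\alpha\in(0,1]$ and $\beta<\infty$ such that $KV\le(1-\alpha)V+\beta$.
\end{assumption}

\begin{assumption}[Geometric ergodicity]\label{as:erg}
There are $R<\infty$ and $\gamma\in[0,1)$ such that $\|K^n(x,\cdot)-\pi\|_{TV}\le R\gamma^n$ for all $n\ge0$ and all $x$ in $\cC=\{V\le4\beta/\alpha\}$.
\end{assumption}

\begin{assumption}[Approximation goodness]\label{as:good}
In the algorithm of Section~\ref{sec:dmsp}, almost surely for all $t$,
\[
|\widehat\cL_t(X_t)-\cL(X_t)|+|\widehat\cL_t(X_t')-\cL(X_t')|\le|Q_t(X_t,X_t')|.
\]
\end{assumption}

Let $f:\R^d\to[-1,1]$ be measurable with $\pi(f)=0$, and define
\[
\MSE_T(f)=\E\Bigl[\Bigl(\frac1T\sum_{t=1}^Tf(X_t)\Bigr)^2\Bigr],\qquad
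\sigma_f^2=\pi(f^2)+2\sum_{n\ge1}\pi(fK^nf).
\]
Thus $\sigma_f^2$ is the asymptotic variance of the exact chain. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:drift}--\ref{as:good} hold, and let $\{X_t\}$ be generated by the algorithm of Section~\ref{sec:dmsp} from $X_0=x_0$, with non-increasing tolerances $\delta_t$. Put
\[
\Theta(T)=\sum_{t=0}^T\delta_t+(1+\delta_0)V(x_0)\log(T)^2 .
\]
There is a constant $C_0$, depending only on $\alpha,\beta,R,\gamma$, with the following properties.
\begin{enumerate}
\item[(i)] On an enlarged probability space there is a stationary Markov chain $\{Z_t\}$ with kernel $K$ such that, for all $T\ge2$,
\[
\bigl\|\#\{1\le t\le T:X_t\ne Z_t\}\bigr\|_2\le C_0\,\Theta(T).
\]
\item[(ii)] For all $T\ge2$, we have $\bigl|\sqrt{T\,\MSE_T(f)}-\sigma_f\bigr|\le C_0\,\Theta(T)/\sqrt T$.
\item[(iii)] For the tolerances \eqref{eq:schedule} there is $C<\infty$, independent of $f$, such that
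\[
\MSE_T(f)\le\frac CT\qquad\text{for all }T\ge1.
\]
Moreover, $\limsup_{T}\bigl|\sqrt{T\,\MSE_T(f)}-\sigma_f\bigr|\le2C_0\,\eta\gamma_0\sqrt{\tau_0}$.
\end{enumerate}
\end{theorem}

Part (iii) removes the factor $\log(T)^3$ from Theorem~1 of \citet{DMSP}. Its second statement is two-sided, so the order $1/T$ cannot be improved. Parts (i) and (ii) also cover other schedules. If $\delta_t=o(t^{-1/2})$, the algorithm has the same asymptotic variance and central limit theorem as the exact chain. If $\delta_t=\delta$ is constant, the limiting root mean squared error is at most $C_0\delta$, with no factor $\log(1/\delta)$.

Assumption~\ref{as:good} is a hypothesis about the run, and it does not say what the run costs. For Algorithm~\ref{alg:new} we replace it by conditions on the target and the proposal.

\begin{assumption}[Smoothness and moments]\label{as:smooth}
The function $\cL$ belongs to $C^s(\R^d)$, and its partial derivatives of order $s$ are bounded in absolute value by $H\langle x\rangle^\nu$. There are $H_1<\infty$ and $b>(d+2s)(1+\nu/s)$ such that
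\[
\int\langle x\rangle^{2\nu+2d+4s}\pi(x)^2\,dx\le H_1,\qquad
\int q(x,y)|y|^b\,dy\le H_1V(x)\quad\text{for all }x.
\]
\end{assumption}

Given Assumption~\ref{as:drift}, both integral conditions hold if, for example, $\pi$ is bounded, the proposal is a Gaussian random walk, and $V$ grows faster than every polynomial.

\begin{theorem}\label{thm:cost}
Let Assumptions \ref{as:drift}, \ref{as:erg} and \ref{as:smooth} hold. Let $\{X_t\}$ be the output of Algorithm~\ref{alg:new}, and let $\mathcal N_T$ be the number of evaluations of $\cL$ in its first $T$ steps. Put $J=\lfloor\log_2T\rfloor$ and $\omega_\infty=\lim_j\omega_j\in[1,\infty]$. There is a constant $C$, depending only on $d$, $s$, $H'$, $V(x_0)$ and the constants in the assumptions, such that for all $T\ge1$,
\[
\E\,\mathcal N_T\le C\,(\omega_JT)^{d/(d+2s)},\qquad \MSE_T(f)\le\frac CT .
\]
Moreover, $\limsup_T\bigl|\sqrt{T\,\MSE_T(f)}-\sigma_f\bigr|\le C\omega_\infty^{-1/2}$. If $\omega_\infty=\infty$, then $T^{-1/2}\sum_{t=1}^Tf(X_t)$ converges in distribution to $N(0,\sigma_f^2)$.
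\end{theorem}

This cost is optimal in every neighborhood of the target. Let $\mathcal U_\varepsilon$ be the set of log-densities $\cL+\varphi$, where $\varphi\in C^s(\R^d)$ and all its partial derivatives of orders $0,\dots,s$ are bounded by $\varepsilon$ in absolute value.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:drift}, \ref{as:erg} and \ref{as:smooth} hold, let $\pi(f^2)>0$, and let $\varepsilon>0$ be sufficiently small.
\begin{enumerate}
\item[(i)] All members of $\mathcal U_\varepsilon$ satisfy these three assumptions with common constants.
\item[(ii)] There is $c_0>0$ such that the following holds for all $n\ge1$. If a randomized adaptive algorithm makes at most $n$ evaluations in expectation on each member of $\mathcal U_\varepsilon$, then for some member it estimates the mean of $f$ with mean squared error at least $c_0n^{-1-2s/d}$.
\end{enumerate}
Hence the least expected number of evaluations that gives MSE $O(1/T)$ uniformly on $\mathcal U_\varepsilon$ is of order $T^{d/(d+2s)}$, and Algorithm~\ref{alg:new} with $\omega_j=1$ attains this order.
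\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{A general perturbation can lose a logarithm}\label{sec:ex-log}

The proof in \citet{DMSP} uses two facts about the approximate kernels: they satisfy the drift inequality, and they are within a constant times $\delta_tV(x)$ of $K$ in total variation. These facts do not imply Theorem~\ref{thm:main}.

On $\{0,1,2,\dots\}$, let $K$ send $n$ to $\max\{n-1,0\}$, so that $\pi$ is the point mass at $0$. Let $V(n)=2^n$, $\delta_t=(t+9)^{-1/2}$ and $k_t=\lfloor\log_2(1/\delta_t)\rfloor$. Let $\widehat K_t$ agree with $K$, except that from $0$ it jumps to $k_t$ with probability $\delta_t$. Both kernels satisfy the drift inequality with $\alpha=1/2$ and $\beta=3/2$, Assumption~\ref{as:erg} holds, and the kernels differ by at most $\delta_t$ in total variation.

Take $f=\one_{\{n\ge1\}}$ and $X_0=0$. For large $t$ we have $\Pb(X_t\neq0)\le k_t\delta_{t-k_t}\to0$. A jump at step $t$ is followed by $k_t$ nonzero states, so for large $T$,
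\[
\E\sum_{t=1}^Tf(X_t)\ \ge\sum_{t\le T-k_T}\Pb(X_t=0)\,\delta_tk_t\ \ge\ c\sqrt T\log T
\]
with some $c>0$. Thus $\MSE_T(f)\ge c^2\log(T)^2/T$.

\subsection{Counting density evaluations}

Consider the test problem $\cL(x)=-x^2/2+\sin(4\pi x)$ of \citet{DMSP}, with a random walk proposal whose increment $\xi$ is a centered Gaussian, and with $V(x)=e^{|x|}$. By dominated convergence, $KV(x)/V(x)\to(1+\E e^{-|\xi|})/2<1$ as $|x|\to\infty$, which gives Assumption~\ref{as:drift}. The chain is irreducible and aperiodic and compact sets are small, so Assumption~\ref{as:erg} follows \citep[Theorem 15.0.1]{MT}. Assumption~\ref{as:smooth} holds with $s=3$ and $\nu=0$. With local quadratics, Algorithm~\ref{alg:new} therefore has MSE $O(1/T)$ and makes $O(T^{1/7})$ evaluations.

For comparison, suppose that a design in $\R^d$ is fine enough that \eqref{eq:threshold} is not triggered at time $T$ anywhere in a fixed ball on which $V$ is bounded. Every point of the ball is then within $O(T^{-1/(2s)})$ of the design. By comparing volumes, the design has at least order $T^{d/(2s)}$ points. This is $T^{1/6}$ in the example above. The difference grows with the dimension. For $d=9$, the dimension of the hydrology problem in \citet{DMSP}, and $p=2$, the exponent $d/(2s)$ is $3/2$, whereas $d/(d+2s)=3/5$.

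\section{Conclusions}

Under the assumptions of \citet{DMSP}, LA-MCMC has mean squared error $O(1/T)$, and its path differs from that of an exact stationary chain at $O(\sqrt T)$ times. For smooth targets, the same rate can be had with $O(T^{d/(d+2s)})$ density evaluations, and this order is optimal.

Two questions remain. The proof of Theorem~\ref{thm:main} uses a single reversible kernel, so it does not cover adaptive proposals. It would also be useful to have a version of Algorithm~\ref{alg:new} that learns the derivative bound during the run and keeps the optimal cost.

\appendix
\section{Proofs of the theoretical results}\label{app}

In Sections \ref{app:lyap}--\ref{app:mse}, $C$ denotes a constant that depends only on $\alpha,\beta,R,\gamma$ and may change from line to line. Iterating Assumption~\ref{as:drift} gives $K^nV\le(1-\alpha)^nV+\beta/\alpha$. By invariance, $\pi(V\wedge k)\le\pi((K^nV)\wedge k)$. Letting $n\to\infty$ and then $k\to\infty$ shows that $\pi(V)\le\beta/\alpha$.

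\subsection{Lyapunov conditions}\label{app:lyap}

\subsubsection{A second Lyapunov function}

Let $\lambda=1-3\alpha/4$ and $r=\lambda^{-1/4}>1$. For a chain $\{Z_n\}$ with kernel $K$ started at $x$, define
\[
\tau=\min\{n\ge0:Z_n\in\cC\},\qquad W(x)=\E_x[r^{\tau}].
\]
The main point of the next lemma is part (c). It allows us to multiply $W$ by the tolerance, which is proportional to $V$, without losing integrability.

\begin{lemma}\label{lem:W}
Let Assumptions \ref{as:drift} and \ref{as:erg} hold, and put $\zeta=\max\{\gamma,1/r\}<1$. Then:
\begin{enumerate}
\item[(a)] $1\le W\le V^{1/4}$ and $KW\le W/r+4\beta/\alpha$;
\item[(b)] $\|K^n(x,\cdot)-\pi\|_{TV}\le CW(x)\zeta^n$ for all $x$ and $n$;
\item[(c)] $\pi(VW)\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Outside $\cC$ we have $KV\le\lambda V$. Hence $\lambda^{-(n\wedge\tau)}V(Z_{n\wedge\tau})$ is a supermartingale, and $\E_x[r^{4\tau}]\le V(x)$. Jensen's inequality gives $W\le V^{1/4}$. Outside $\cC$, the Markov property gives $KW=W/r$. On $\cC$ we have $KW\le KV\le4\beta/\alpha$.

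(b) By the strong Markov property, the distance is at most $\E_x[R\gamma^{n-\tau}\one_{\tau\le n}+\one_{\tau>n}]$. Since $\gamma\le\zeta$ and $\zeta^{-1}\le r$, the integrand is at most $\max\{R,1\}\,\zeta^nr^\tau$.

(c) Let $K_\circ h=\one_{\cC^c}K(\one_{\cC^c}h)$. Then $\Pb_x(\tau>n)=K_\circ^n\one_{\cC^c}(x)$ and $K_\circ V\le\lambda V$. By reversibility, $\pi(h\,K_\circ h')=\pi(h'K_\circ h)$ for all non-negative $h,h'$. Therefore
\[
\int V(x)\,\Pb_x(\tau>n)\,\pi(dx)=\pi(\one_{\cC^c}K_\circ^nV)\le\lambda^n\beta/\alpha .
\]
Now use $W(x)=1+(r-1)\sum_{n\ge0}r^n\Pb_x(\tau>n)$ and $r\lambda<1$.
\end{proof}

By (a), $K^nW\le r^{-n}W+A/4$, where $A=16\beta/(\alpha(1-1/r))$. Following \citet{HM}, put
\[
\Gamma(x,z)=\one_{x\ne z}\,\bigl(A+W(x)+W(z)\bigr).
\]
Let $(Y^+,Z^+)$ be a maximal coupling of $K^m(x,\cdot)$ and $K^m(z,\cdot)$. By (b),
\[
\E\,\Gamma(Y^+,Z^+)\le(AC\zeta^m+r^{-m})(W(x)+W(z))+A/2 .
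\]
We can therefore fix $m$, depending only on $\alpha,\beta,R,\gamma$, such that for all $x,z$,
\begin{equation}\label{eq:contract}
\E\,\Gamma(Y^+,Z^+)\le\tfrac12\Gamma(x,z),\qquad (1-\alpha)^m\le\tfrac12 .
\end{equation}

\subsubsection{Bounds inherited by the approximate process}

Define
\[
G(x)=V(x)+\int\bigl(V(x)+V(y)\bigr)\bigl(W(x)+W(y)\bigr)K(x,dy)\in[1,\infty].
\]
By reversibility and Lemma~\ref{lem:W}(c),
\begin{equation}\label{eq:G}
\pi(G)=\pi(V)+2\pi\bigl(W(V+KV)\bigr)\le C .
\end{equation}

\begin{lemma}\label{lem:step}
Let Assumptions \ref{as:drift}--\ref{as:good} hold and write $x=X_t$. Almost surely, for every $\Lambda\ge0$,
\begin{align}
\E[V(X_{t+1})\mid\cF_t]&\le(1-\alpha)V(x)+\beta,\label{eq:s1}\\
\int q(x,y)\,|\hat a_t(y)-a(x,y)|\,dy&\le C\delta_tV(x),\label{eq:s2}\\
\E\Bigl[\Bigl(\log\frac{W(X_{t+1})}{W(x)}-\Lambda\Bigr)_+\Bigm|\cF_t\Bigr]&\le Ce^{-\Lambda}+C\delta_tV(x),\label{eq:s3}\\
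\int q(x,y)\,|\hat a_t(y)-a(x,y)|\log\bigl(W(x)W(y)\bigr)\,dy&\le C\delta_tG(x).\label{eq:s4}
\end{align}
\end{lemma}

\begin{proof}
Write $a=a(x,y)$, $\hat a=\hat a_t(y)$ and $w=2\delta_t(V(x)+V(y))$. By \eqref{eq:accept} and Assumption~\ref{as:good}, for $q(x,\cdot)$-almost every $y$ we have $\hat a=\min\{1,\varrho(x,y)e^{\vartheta}\}$ with $|\vartheta|\le w$. Here $\vartheta\ge0$ if $V(y)<V(x)$, and $\vartheta\le0$ otherwise. Thus $(\hat a-a)(V(y)-V(x))\le0$, which gives \eqref{eq:s1}, as observed by \citet{DMSP}. It follows that
\begin{equation}\label{eq:w}
\int q(x,y)(a+\hat a)\,w\,dy\le4\delta_t\bigl(V(x)+(1-\alpha)V(x)+\beta\bigr)\le C\delta_tV(x).
\end{equation}
We also have $e^{-w}a\le\hat a\le e^wa$. So $|\hat a-a|\le w\max\{a,\hat a\}$, and \eqref{eq:s2} follows from \eqref{eq:w}.

For the remaining bounds we use two inequalities, valid for $u\ge0$:
\begin{equation}\label{eq:young}
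\hat a\,u\le w\hat a+a(e^u-1),\qquad |\hat a-a|\,u\le w(\hat a+ae^u).
\end{equation}
The first is a form of the classical entropy inequality. If $\hat a\le a$, both follow from $u\le e^u-1$ and $a-\hat a\le wa$. Otherwise $\hat a=ae^{\theta}$ with $0<\theta\le w$. Convexity gives $e^u\ge1+e^\theta(u-\theta)$, which proves the first inequality. The second is immediate for $u\le\theta$. For $u>\theta$ it follows from $(e^\theta-1)/\theta\le(e^u-1)/u$.

Apply the first inequality with $u=(\log(W(y)/W(x))-\Lambda)_+$, so that $e^u-1\le e^{-\Lambda}W(y)/W(x)$. Integrate against $q(x,y)\,dy$, and use \eqref{eq:w} and $KW\le CW$. A rejection contributes nothing, so this gives \eqref{eq:s3}. Finally, apply the second inequality with $u=\log\max\{W(x),W(y)\}$. Since $\log(W(x)W(y))\le2u$ and $e^u\le W(x)+W(y)$, integration gives \eqref{eq:s4}.
\end{proof}

\subsection{Coupling bounds}\label{app:couple}

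We construct $\{Z_t\}$ in blocks of $m$ steps, using auxiliary randomness that is independent of the algorithm. Draw $Z_0\sim\pi$ independently of everything else. Let $\cG_k$ be generated by $\cF_{km}$, by $Z_0$, and by the auxiliary variables used in blocks $0,\dots,k-1$.

In block $k$, first define a path $Y_0,\dots,Y_m$ with $Y_0=X_{km}$. As long as $Y_i$ and $X_{km+i}$ have agreed, $Y$ uses the same proposal and the same uniform variable as $X$, but with the exact acceptance probability $a$. After the first disagreement, $Y$ moves independently with kernel $K$. Given $\cG_k$, the path $Y$ is a $K$-chain.

If $Z_{km}=X_{km}$, set $Z_{km+i}=Y_i$ for $1\le i\le m$. Otherwise, take a coupling of two $K$-paths of length $m$, started at $X_{km}$ and $Z_{km}$, whose endpoints are maximally coupled. Draw the block of $Z$ from the conditional law of the second path given that the first equals $Y$. These kernels can be chosen measurably because the state space is standard Borel.

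In both cases the block of $Z$ is a $K$-chain given $\cG_k$. Hence $\{Z_t\}$ is a stationary $K$-chain. The auxiliary variables carry no information about future proposals or uniform variables, so Lemma~\ref{lem:step} still holds conditionally on the enlarged past.

Let $E_k$ be the event that $X$ and $Y$ disagree in block $k$. By \eqref{eq:s1}, \eqref{eq:s2} and the monotonicity of $\delta_t$,
\begin{equation}\label{eq:split}
\Pb(E_k\mid\cG_k)\le C\delta_{km}V(X_{km}).
\end{equation}
Put $\psi=\log(1+\Gamma)$ and $\overline G=\sum_{i=0}^{m-1}K^iG$. By \eqref{eq:G}, $\pi(\overline G)\le C$.

\begin{lemma}\label{lem:block}
Let Assumptions \ref{as:drift}--\ref{as:good} hold. Write $x=X_{km}$, $z=Z_{km}$, $X^+=X_{(k+1)m}$, $Z^+=Z_{(k+1)m}$ and $\delta=\delta_{km}$. There is a constant $C_*$, depending only on $\alpha,\beta,R,\gamma$, such that
\[
\E[\psi(X^+,Z^+)\mid\cG_k]\le
\begin{cases}
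\psi(x,z)-\frac14+C_*\delta V(x), & x\ne z,\\[2pt]
C_*\min\{\delta\overline G(z),\ \log(eV(z))\}, & x=z .
\end{cases}
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\cG_k$. Write $Y^+=Y_m$.

\emph{The case $x\ne z$.} Here $\Gamma(x,z)\ge2$, so \eqref{eq:contract} gives
\[
\E\,\frac{1+\Gamma(Y^+,Z^+)}{1+\Gamma(x,z)}\le\frac23 .
\]
Outside $E_k$ we have $X^+=Y^+$. The inequality $\log u\le u-1$ therefore yields
\begin{equation}\label{eq:good}
\E\bigl[\one_{E_k^c}\bigl(\psi(X^+,Z^+)-\psi(x,z)\bigr)\bigr]\le-\tfrac13+\Pb(E_k).
\end{equation}
On $E_k$ we use
\[
1+\Gamma(X^+,Z^+)\le\bigl(1+\Gamma(x,z)\bigr)\max\Bigl\{1,\frac{W(X^+)}{W(x)},\frac{W(Z^+)}{W(z)}\Bigr\}.
\]
For any $\Lambda\ge0$, this shows that $\psi(X^+,Z^+)-\psi(x,z)$ is at most
\[
(m+1)\Lambda+\sum_{t=km}^{(k+1)m-1}\Bigl(\log\frac{W(X_{t+1})}{W(X_t)}-\Lambda\Bigr)_+
+\Bigl(\log\frac{W(Z^+)}{W(z)}-\Lambda\Bigr)_+ .
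\]
By \eqref{eq:s1} and \eqref{eq:s3}, the sum has expectation at most $Ce^{-\Lambda}+C\delta V(x)$. The last term has expectation at most $e^{-\Lambda}K^mW(z)/W(z)\le Ce^{-\Lambda}$. The first term is incurred only on $E_k$. Together with \eqref{eq:split} and \eqref{eq:good}, this gives
\[
\E\,\psi(X^+,Z^+)-\psi(x,z)\le-\tfrac13+Ce^{-\Lambda}+C(1+\Lambda)\delta V(x).
\]
Choose $\Lambda$ so that $Ce^{-\Lambda}\le1/12$.

\emph{The case $x=z$.} Now $Z^+=Y^+$, and
\[
\psi(X^+,Z^+)\le\one_{E_k}(C+F_m),\qquad\text{where }F_i=\log\bigl(W(X_{km+i})W(Y_i)\bigr).
\]
Suppose that the first disagreement is created by the step from $i$ to $i+1$. Then exactly one of the two paths accepts the common proposal, so the two new states are $Y_i$ and that proposal. By \eqref{eq:s4}, the expectation of $F_{i+1}$ on this event is at most $C\delta\,\E G(Y_i)=C\delta K^iG(z)$.

At each later step $l$, the conditional expectation of $F_{l+1}-F_l$ given the past is at most $C+C\delta V(X_{km+l})$. This follows from \eqref{eq:s3} with $\Lambda=0$ for $X$, and from $KW\le CW$ for $Y$. These increments are counted only when a disagreement has already occurred, so their total expected contribution is at most $C\Pb(E_k)+C\delta V(z)$. Using \eqref{eq:split} and $V\le\overline G$, we obtain $\E\,\psi(X^+,Z^+)\le C\delta\overline G(z)$.

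Finally, Jensen's inequality, $W\le V$ and the drift inequalities give
\[
\E\,\psi(X^+,Z^+)\le\log\bigl(1+A+2V(z)+2\beta/\alpha\bigr)\le C\log(eV(z)).\qedhere
\]
\end{proof}

\subsection{Application to the mean squared error}\label{app:mse}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $I_k$ be the indicator of $\{X_{km}\ne Z_{km}\}\cup E_k$. It is $\cG_{k+1}$-measurable, and if $I_k=0$ then $X$ and $Z$ agree throughout block $k$. Define
\[
\Psi_k=\psi(X_{km},Z_{km})+2C_*\delta_{km}V(X_{km})\,\one_{X_{km}\ne Z_{km}}\ \ge0 .
\]
By \eqref{eq:contract} and \eqref{eq:s1}, $\E[V(X_{(k+1)m})\mid\cG_k]\le V(X_{km})/2+\beta/\alpha$. When $X_{km}\neq Z_{km}$, Lemma~\ref{lem:block} therefore gives $\E[\Psi_{k+1}\mid\cG_k]\le\Psi_k-\frac14+C\delta_{km}$. When $X_{km}=Z_{km}$, we use the other case of that lemma and \eqref{eq:split}. In both cases,
\begin{equation}\label{eq:potential}
\E\bigl[\Psi_{k+1}+\tfrac14I_k\bigm|\cG_k\bigr]\le\Psi_k+C\delta_{km}V(Z_{km})
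+C\min\bigl\{\delta_{km}\overline G(Z_{km}),\ \log(eV(Z_{km}))\bigr\}.
\end{equation}

Fix $T\ge2$ and put
\[
n=\lfloor T/m\rfloor,\qquad \bar\delta_k=\delta_{km}+\frac1T,\qquad
S=\sum_{k=0}^n\bar\delta_k,\qquad h_k=\min\{\bar\delta_k\overline G,\ \log T\}.
\]
Then $S\le2+\sum_{t=0}^T\delta_t\le C\Theta(T)$. For $v\ge1$ we have
\begin{equation}\label{eq:log}
\log(ev)\le v/T+\log T\le\bar\delta_kv+\log T .
\end{equation}
So the last two terms of \eqref{eq:potential} add up to at most $C(\bar\delta_kV+h_k)(Z_{km})$. Let $B_k=\sum_{l=k}^nI_l$, with $B_{n+1}=0$. Summing \eqref{eq:potential} gives, for $0\le k\le n$,
\[
\E[B_k\mid\cG_k]\le4\Psi_k+C\sum_{l=k}^nK^{(l-k)m}(\bar\delta_lV+h_l)(Z_{km}).
\]
The drift inequality bounds the first part of the sum:
\[
\sum_{l=k}^n\bar\delta_lK^{(l-k)m}V(z)\le2\bar\delta_kV(z)+CS .
\]
For the second part, Lemma~\ref{lem:W}(b), $\pi(\overline G)\le C$ and $0\le h_l\le\log T$ give
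\[
\sum_{l=k}^nK^{(l-k)m}h_l(z)\le\sum_{l=k}^n\pi(h_l)+\log(T)\sum_{i\ge0}\min\{1,CW(z)\zeta^{im}\}
\le CS+C\log(T)\log(eV(z)).
\]
Put $V_k=V(X_{km})+V(Z_{km})$, so that $\Psi_k\le C\log(eV_k)+C\bar\delta_kV_k$. Another use of \eqref{eq:log} now yields
\begin{equation}\label{eq:remaining}
\E[B_k\mid\cG_k]\le C\bigl(S+\log(T)^2+\log(T)\,\bar\delta_kV_k\bigr).
\end{equation}

We have $\E V_k\le2^{-k}V(x_0)+2\beta/\alpha$. Hence \eqref{eq:remaining} gives $\E B_0\le C\Theta(T)$, and also $\sum_{k=0}^n\bar\delta_k\E V_k\le C\Theta(T)$. Since $B_0^2=B_0+2\sum_{k=0}^nI_kB_{k+1}$, conditioning the $k$th term on $\cG_{k+1}$ gives
\[
\E B_0^2\le C\bigl(S+\log(T)^2\bigr)\E B_0+C\log(T)\sum_{k=1}^n\bar\delta_k\E V_k\le C\,\Theta(T)^2 .
\]
The number of disagreements up to time $T$ is at most $mB_0$. This proves (i).

By Lemma~\ref{lem:W}(b), $|\pi(fK^if)|\le C\zeta^i$. Hence $\sigma_f\le C$ and $|\E(\sum_{t=1}^Tf(Z_t))^2-T\sigma_f^2|\le C$. It follows that $\|\sum_{t=1}^Tf(Z_t)\|_2$ is within $C$ of $\sigma_f\sqrt T$. By (i), $\|\sum_{t=1}^T(f(X_t)-f(Z_t))\|_2\le C\Theta(T)$. The triangle inequality proves (ii), after increasing $C_0$.

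For the tolerances \eqref{eq:schedule}, $\Theta(T)/\sqrt T\to2\eta\gamma_0\sqrt{\tau_0}$. Part (iii) follows from (ii), the case $T=1$ being trivial.
\end{proof}

\subsection{Bounds for randomized approximations}\label{app:new}

From now on, constants may also depend on the quantities listed in Theorem~\ref{thm:cost}. Write $\|h\|_W=\sup_x|h(x)|/W(x)$.

\subsubsection{Uniformly small perturbations}

The following stability estimate is of a standard type \citep{RS,JM}.

\begin{lemma}\label{lem:uniform}
Let Assumptions \ref{as:drift} and \ref{as:erg} hold. Suppose that $\sup|\cL'-\cL|\le\varepsilon\le2$, and let $K'$ be the Metropolis--Hastings kernel with proposal $q$ and target $\pi'\propto e^{\cL'}$. Then
\begin{equation}\label{eq:compare}
|K'h-Kh|\le C\varepsilon\,(K|h|+|h|)
\end{equation}
whenever $K|h|<\infty$. Moreover, there are $\varepsilon_0>0$ and $\zeta_1<1$, depending only on $\alpha,\beta,R,\gamma$, such that for $\varepsilon\le\varepsilon_0$,
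\[
K'V\le(1-\alpha/2)V+\beta,\qquad \|(K')^nh-\pi'(h)\|_W\le C\zeta_1^n\|h\|_W .
\]
\end{lemma}

\begin{proof}
The acceptance probabilities satisfy $|a'-a|\le(e^{2\varepsilon}-1)a$, and
\[
K'h(x)-Kh(x)=\int q(x,y)(a'-a)(h(y)-h(x))\,dy .
\]
This gives \eqref{eq:compare}. Taking $h=V$ gives the drift inequality for small $\varepsilon$, and hence $\pi'(V)\le2\beta/\alpha$.

Let $[h]=\sup_{x\ne z}|h(x)-h(z)|/\Gamma(x,z)$. Then $[h]\le\|h\|_W$, and $\|h-h(x_*)\|_W\le C[h]$ for any $x_*\in\cC$. By \eqref{eq:contract}, $[K^mh]\le[h]/2$. The operator $(K')^m-K^m$ annihilates constants. By \eqref{eq:compare} and $KW\le CW$, its norm with respect to $\|\cdot\|_W$ is at most $C\varepsilon$. Hence $[(K')^mh]\le\frac34[h]$ for small $\varepsilon$. The last claim follows from
\[
|(K')^nh(x)-\pi'(h)|\le[(K')^nh]\int\Gamma(x,z)\,\pi'(dz)\le C\,[(K')^nh]\,W(x).\qedhere
\]
\end{proof}

The law of $U_c$ does not depend on the path of the chain. We may therefore suppose that all these points are drawn before the run, and we call them the \emph{design}. Given the design, $\{Y_t\}$ is a Markov chain. In epoch $j$ its kernel $K_j$ is the Metropolis--Hastings kernel for $\pi_j\propto e^{\widetilde\cL_j}$.

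Lemma~\ref{lem:uniform} applies to $K_j$ with $\varepsilon=2/(j+1)$. Fix $j_0$ with $2/(j_0+1)\le\varepsilon_0$. We have $K_jV\le CV$ for all $j$, and a common drift inequality for $j\ge j_0$. Thus
\begin{equation}\label{eq:moment}
\sup_t\E\,V(Y_t)\le C .
\end{equation}

\subsubsection{Bias and cost estimates}

For $y$ in a cell $c$ of epoch $j$, put
\[
f_j(y)=e^{-\theta_c}f(y)+(1-e^{-\theta_c})f(U_c),\qquad\text{and let }\mu_j=\pi_j(f_j).
\]
In epoch $j$, $f_j(Y_t)$ is the conditional mean of $f(X_t)$ given the design and the path of $Y$.

\begin{lemma}[Bias estimate]\label{lem:bias}
Under Assumption~\ref{as:smooth}, $\E\mu_j^2\le C/(\omega_j2^j)$.
\end{lemma}

\begin{proof}
Adding a constant to $\cL$ does not change the output, so we may assume $\pi=e^{\cL}$. On $c$ let $u_c=e^{P_c-\varepsilon_c}\le\pi$, and put $m_c=\int_cu_c$. Then $U_c$ has density $u_c/m_c$, and $e^{\theta_c}=\pi(U_c)/u_c(U_c)$. By \eqref{eq:surrogate},
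\[
\int_ce^{\widetilde\cL_j}f_j=\int_cu_cf+m_c(e^{\theta_c}-1)f(U_c).
\]
The first term is deterministic. The second has mean $\int_c(\pi-u_c)f$ and absolute value at most $C\varepsilon_c\int_c\pi$. These terms are independent for different cells, and their sum converges absolutely. So $\int e^{\widetilde\cL_j}f_j$ has mean $\pi(f)=0$, and by the Cauchy--Schwarz inequality,
\[
\E\Bigl(\int e^{\widetilde\cL_j}f_j\Bigr)^2\le C\sum_c\varepsilon_c^2\Bigl(\int_c\pi\Bigr)^2
\le C\sum_c\varepsilon_c^2\,\mathrm{vol}(c)\int_c\pi^2 .
\]
For $c\subset i+[0,1)^d$, \eqref{eq:interp} and \eqref{eq:mesh} give
\[
\varepsilon_c^2\,\mathrm{vol}(c)=(H')^2\langle i\rangle^{2\nu}M_{j,i}^{-d-2s}\le\frac{(H')^2\langle i\rangle^{2\nu+2d+4s}}{\omega_j2^j}.
\]
The claim follows from Assumption~\ref{as:smooth} and $\int e^{\widetilde\cL_j}\ge e^{-2}$.
\end{proof}

\begin{lemma}[Cost estimate]\label{lem:count}
Under Assumptions \ref{as:drift}, \ref{as:erg} and \ref{as:smooth}, the expected number of cells opened in epoch $j$ is at most $Cn_j$.
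\end{lemma}

\begin{proof}
Apart from the cell of the state at the start of the epoch, every opened cell contains a proposal. By \eqref{eq:moment} and Assumption~\ref{as:smooth}, each proposal satisfies $\E|Y'|^b\le C$. By Markov's inequality, the expected number of proposals in the epoch with $|Y'|>2^{j/b}$ is at most $C$. The number of cells that meet the ball of radius $2^{j/b}$ is at most
\[
\sum_{|i|\le2^{j/b}+\sqrt d}M_{j,i}^d\le Cn_j\sum_{i\in\mathbb Z^d}\langle i\rangle^{-2d}+C(j+1)^{d/s}\,2^{jd(1+\nu/s)/b}.
\]
This is at most $Cn_j$, because $d(1+\nu/s)/b<d/(d+2s)$ and $\omega_j\ge1$.
\end{proof}

\subsection{Final estimates}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Summing Lemma~\ref{lem:count} over $j\le J$ gives the bound on $\E\,\mathcal N_T$.

For $j\ge j_0$, define
\[
g_j=\sum_{n\ge0}(K_j^nf_j-\mu_j),\qquad g=\sum_{n\ge0}K^nf .
\]
By Lemma~\ref{lem:uniform}, the $n$th terms have $W$-norm at most $C\zeta_1^n$, and $g_j-K_jg_j=f_j-\mu_j$. Both $\sup|f_j-f|$ and $|\mu_j|$ are at most $C/(j+1)$. With \eqref{eq:compare}, this shows that the first series converges to the second term by term. Hence $\|g_j-g\|_W\to0$, uniformly in the design.

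For $t$ in epoch $j\ge j_0$, let $\xi_t=g_j(Y_t)-K_jg_j(Y_{t-1})$. These are martingale differences for the filtration generated by the design and $Y$, and
\begin{equation}\label{eq:decomp}
f(X_t)=\xi_t+\mu_j+\bigl[f(X_t)-f_j(Y_t)\bigr]+\bigl[K_jg_j(Y_{t-1})-K_jg_j(Y_t)\bigr].
\end{equation}
We sum \eqref{eq:decomp} over $2^{j_0}\le t\le T$. The earlier steps contribute at most $2^{j_0}$.

The last bracket telescopes within each epoch. By \eqref{eq:moment} and $W^4\le V$, its sum has $L^2$ norm at most $C(J+1)$. Given the design and $Y$, the terms in the first bracket are independent and centered, with variances at most $8/(j+1)$. Their sum has $L^2$ norm at most $C\sqrt{T/(J+1)}$. By Lemma~\ref{lem:bias}, the sum of the terms $\mu_j$ has $L^2$ norm at most
\[
C\sum_{j\le J}2^{j/2}\omega_j^{-1/2}.
\]
This is at most $C\sqrt T$, and also at most $C\sqrt T(\omega_\infty^{-1/2}+o(1))$. Finally, $\E\xi_t^4\le C$ by \eqref{eq:moment} and $W^4\le V$, so $\|\sum_t\xi_t\|_2\le C\sqrt T$. Together these bounds give $\MSE_T(f)\le C/T$.

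It remains to find the limiting variance of the martingale. The conditional variance of $\xi_t$ is $v_j(Y_{t-1})$, where $v_j=K_j(g_j^2)-(K_jg_j)^2$. Let $v=K(g^2)-(Kg)^2$. Then $0\le v\le CV^{1/2}$, and $\pi(v)=\sigma_f^2$ because $Kg=g-f$. By \eqref{eq:compare} and the convergence of $g_j$, we have $|v_j-v|\le o(1)V$, uniformly in the design.

For bounded $h$, let $\tilde h=\sum_{n\ge0}(K^nh-\pi(h))$. For $t$ in epoch $j$,
\[
h(Y_{t-1})-\pi(h)=\bigl[\tilde h(Y_{t-1})-\tilde h(Y_t)\bigr]+\bigl[\tilde h(Y_t)-K_j\tilde h(Y_{t-1})\bigr]+(K_j-K)\tilde h(Y_{t-1}).
\]
The first term telescopes, the second is a martingale difference with bounded variance, and the third tends to zero in $L^1$. So $T^{-1}\sum_{t\le T}h(Y_{t-1})\to\pi(h)$ in $L^1$. Apply this with $h=v\wedge k$. Since $0\le v-v\wedge k\le CV/k$, letting $k\to\infty$ and using \eqref{eq:moment} gives the same convergence for $v$.

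The averaged conditional variances of the $\xi_t$ thus converge to $\sigma_f^2$ in $L^1$. It follows that $T^{-1/2}\|\sum_t\xi_t\|_2\to\sigma_f$, which gives the bound on the limit superior. A martingale whose increments have bounded fourth moments, and whose averaged conditional variances converge in probability to a constant, satisfies the central limit theorem with that variance \citep[Corollary 3.1]{HH}. If $\omega_\infty=\infty$, the sums of the other terms in \eqref{eq:decomp} are $o(\sqrt T)$ in $L^2$, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For small $\varepsilon$, Lemma~\ref{lem:uniform} gives Assumptions \ref{as:drift} and \ref{as:erg} with common constants. Assumption~\ref{as:smooth} holds with $H+\varepsilon$ and $e^{4\varepsilon}H_1$ in place of $H$ and $H_1$.

(ii) Here constants may depend on $\cL$, $f$ and $\varepsilon$. Choose a unit cube $D$ with $\int_D|f|\pi>0$, and a nonzero smooth function $\chi$, compactly supported in $(0,1)^d$, with $0\le\chi\le1$. Divide $D$ into $M^d$ cubic cells. Let $\chi_c$ be the copy of $\chi$ rescaled to the cell $c$, and put $y_c=\int\chi_cf\pi$. Then $|y_c|\le CM^{-d}$, and
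\[
\sum_c|y_c|\longrightarrow\int\chi\cdot\int_D|f|\pi>0\qquad\text{as }M\to\infty .
\]
This limit is clear when $f\pi$ is replaced by a continuous function, and it extends to $f\pi$ by approximation in $L^1(D)$. Hence there are $c_1>0$ and $M_0$ such that, for $M\ge M_0$, at least $c_1M^d$ cells satisfy $|y_c|\ge c_1M^{-d}$.

Let $\iota_c$ be independent uniform signs, and put
\[
\varphi=\log\Bigl(1+c_2M^{-s}\sum_c\iota_c\chi_c\Bigr),\qquad \Xi=c_2M^{-s}\sum_c\iota_cy_c .
\]
For small $c_2>0$, the derivatives of $\varphi$ of order $k\le s$ are bounded by $Cc_2M^{k-s}$. We can thus fix $c_2$ so that $\cL+\varphi\in\mathcal U_\varepsilon$ for all $M$ and all signs. The mean of $f$ under this target is
\[
\frac{\Xi}{1+c_2M^{-s}\sum_c\iota_c\,\pi(\chi_c)} .
\]
In $L^2$ it differs from $\Xi$ by at most $CM^{-s}\|\Xi\|_2\le CM^{-2s-d/2}$.

Each evaluation depends on at most one sign. Reveal to the algorithm the sign of every cell in which it evaluates. Given its internal randomness and the revealed signs, the remaining signs are independent and uniform. At most $n$ signs are revealed in expectation, so the output $\widehat\Xi$ satisfies
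\[
\E(\widehat\Xi-\Xi)^2\ge c_1^2c_2^2\,M^{-2s-2d}\,(c_1M^d-n).
\]
Take $M=\max\{M_0,\lceil(2n/c_1)^{1/d}\rceil\}$. The root mean squared error, with the mean taken also over the signs, is then at least $c_3M^{-s-d/2}-CM^{-2s-d/2}$ for some $c_3>0$. If $M_0$ is large enough, this is at least a positive constant times $n^{-1/2-s/d}$. Some choice of signs gives an error at least as large as the average, which proves (ii).

The final statement follows from (i), (ii) and Theorem~\ref{thm:cost}, applied to each member of $\mathcal U_\varepsilon$ with $f$ centered and halved.
\end{proof}

\end{document}
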